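# Coupling-based Invertible Neural Networks Are $C^r$-Universal at Depth $\Theta(r^{d-k})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teshima et al. proved that invertible neural networks built from affine coupling flows approximate diffeomorphisms of $\mathbb R^d$ in $L^p$. How deep must such a network be to approximate a diffeomorphism uniformly, together with its derivatives up to order $r$, without padded coordinates? We determine the order of this depth. If the conditioners read $k$ of the $d$ coordinates, then $2d(6r+7)^{d-k}+c$ layers achieve every accuracy. The constant $c$ does not depend on $r$, and for $d\ge3$ it depends only on $d$. Conversely, a single smooth target requires order $r^{d-k}$ layers as $r\to\infty$. The upper bound follows from a general equivalence theorem: a layer design is $C^r$-universal for diffeomorphisms exactly when it is $C^r$-universal for increasing functions of one variable, and the reduction has a depth overhead of optimal order in $r$.

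## 1 Introduction

An affine coupling flow (ACF) keeps $k$ of the $d$ coordinates fixed. It applies to the others an affine map whose coefficients, the *conditioners*, are functions of the fixed ones [2, 3]. Networks that alternate such layers with invertible linear maps can be inverted in closed form. Teshima et al. [1] showed that they approximate $C^2$-diffeomorphisms in $L^p$ on compact sets, and conjectured that uniform approximation is impossible. An $L^p$ guarantee says nothing about derivatives, although the likelihood of a flow model involves first derivatives and its score involves second derivatives.

Later work strengthened the norm at a price. Lyu et al. [5] obtained $C^r$ approximation by padding the input with a zero, so the approximant need not be an invertible map of $\mathbb R^d$. A theorem of Hwang [6] implies uniform approximation without padding, but it does not control derivatives, and its depth grows as the error decreases.

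We show that unpadded ACF networks approximate $r$ derivatives at a depth independent of the accuracy. For $d\ge3$ one depth serves all targets, and the smallest such depth has order $r^{d-k}$. It is linear in $r$ for single-coordinate couplings and of order $r^{d/2}$ for the even split commonly used in practice.

There are two difficulties. (1) The construction in [1] slices the domain and treats the slices separately. It loses control between slices, and a partition of unity cannot repair this because the model has no sums. We factor a map exactly into three conjugates, each of which acts trivially between its own slices. (2) Matching derivatives requires a Taylor expansion on each slice, again without sums. We use an expansion whose terms are composed, and we store the coefficients of all slices in the same layers.

**Our contributions.**

1. We reduce $C^r$-universality for diffeomorphisms to $C^r$-universality for maps that read only $k$ variables, for any $k\ge1$, with an explicit depth bound (Theorem 1). The reductions in [1, 4, 5] stop at maps that read all $d$ variables.
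2. We prove that unpadded ACF networks are $C^r$-universal for every $r$ and every split $k$, at depth $O(r^{d-k})$ for all accuracies (Theorem 2).
3. We prove a lower bound of the same order, valid even in $W^{r,1}$, and so determine the order of the minimal depth (Theorems 3 and 4).

## 2 Preliminary and goal

Fix integers $d\ge2$ and $r\ge0$, and write $[n]=\{1,\dots,n\}$. Smooth means $C^\infty$. Asymptotic statements about depth refer to $r\to\infty$ with $d$ fixed.

### 2.1 Invertible neural networks and their depth

For $k\in[d-1]$ and $s,t:\mathbb R^k\to\mathbb R^{d-k}$, put
$$\Psi_{k,s,t}(x)=\big(x_{\le k},\ x_{>k}\odot \exp(s(x_{\le k}))+t(x_{\le k})\big).$$
For a set $\mathcal H$ of such conditioners, let $\mathcal H\text{-ACF}_k=\{\Psi_{k,s,t}:s,t\in\mathcal H\}$. We write $\mathrm{ACF}_k$ when $\mathcal H$ consists of all smooth maps. Let $\mathrm{Aff}$ be the group of invertible affine maps of $\mathbb R^d$.

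**Definition 1 (Networks of depth $L$).** For a set $\mathcal G$ of invertible maps of $\mathbb R^d$,
$$\mathrm{INN}^L_{\mathcal G}=\{W_0\circ g_1\circ W_1\circ\cdots\circ g_n\circ W_n:\ 0\le n\le L,\ g_i\in\mathcal G,\ W_i\in\mathrm{Aff}\},$$
and $\mathrm{INN}_{\mathcal G}=\bigcup_L\mathrm{INN}^L_{\mathcal G}$.

### 2.2 Goal: universality with derivatives

Let $\|f\|_{r,K}=\max_{|\alpha|\le r}\sup_K\|\partial^\alpha f\|$.

**Definition 2 ($C^r$-universality).** A set $\mathcal M$ of $C^r$ maps *$C^r$-approximates $f$ on $K$* if $\inf_{g\in\mathcal M}\|f-g\|_{r,K}=0$. It is *$C^r$-universal* for a class $\mathcal F$ if this holds for every $f\in\mathcal F$ and every compact subset $K$ of the domain of $f$. We write $\overline{\mathcal M}$ for the set of $C^r$ maps on $\mathbb R^d$ that $\mathcal M$ $C^r$-approximates on all compact sets.

The case $r=0$ is the sup-universality of [1]. It implies $L^p$-universality for every $p$.

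**Our goal** is to find how large $L$ must be for $\mathrm{INN}^L_{\mathcal H\text{-ACF}_k}$ to be $C^r$-universal for diffeomorphisms.

## 3 Main results

### 3.1 First main result: Equivalence with universality in few variables

**Definition 3 (Diffeomorphisms: $\mathcal D^r$).** The class $\mathcal D^r$ consists of the $C^{\max(r,1)}$-diffeomorphisms $f:U_f\to f(U_f)\subset\mathbb R^d$ whose domain $U_f\subset\mathbb R^d$ is open and $C^1$-diffeomorphic to $\mathbb R^d$.

**Definition 4 (Transformations reading $k$ variables: $\mathcal S_k$).** For $k\in[d]$, the group $\mathcal S_k$ consists of the smooth diffeomorphisms of $\mathbb R^d$ of the form
$$x\mapsto\big(x_1,\dots,x_{d-1},\ u(x_1,\dots,x_{k-1},x_d)\big),\qquad \partial u/\partial x_d>0 .$$

For $r\le2$, the class $\mathcal D^r$ contains the target class of [1]. The group $\mathcal S_d$ contains the smooth single-coordinate transformations of [1]. An element of $\mathcal S_1$ applies a univariate function to the last coordinate.

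**Theorem 1 (Equivalence of universality, with depth).** *Let $k\in[d]$, and let $\mathcal G$ be a set of invertible $C^r$ maps of $\mathbb R^d$.*

*(A) $\mathrm{INN}_{\mathcal G}$ is $C^r$-universal for $\mathcal D^r$ if and only if it is $C^r$-universal for $\mathcal S_k$.*

*(B) Suppose that $\mathrm{INN}^\ell_{\mathcal G}$ is $C^r$-universal for $\mathcal S_k$. Let $f\in\mathcal D^r$, and let $K\subset U_f$ be compact. Then $\mathrm{INN}^L_{\mathcal G}$ $C^r$-approximates $f$ on $K$ for*
$$L=\ell\,\big(d(6r+7)^{d-k}+c(f,K)\big).$$
*The integer $c(f,K)$ depends only on $f$ and $K$. If $d\ge3$, it is at most a constant $c_d$ depending only on $d$.*

With $k=1$, this gives a test for any layer design: it suffices to approximate increasing functions of one variable. For example, linear maps alternated with arbitrary smooth increasing coordinatewise diffeomorphisms are $C^r$-universal, at depth $O(r^{d-1})$ when $d\ge3$.

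### 3.2 Second main result: $C^r$-universality of affine coupling flows

**Theorem 2 (Upper bound).** *Let $k\in[d-1]$, and let $\mathcal H$ be a set of $C^r$ maps that is $C^r$-universal for the smooth maps $\mathbb R^k\to\mathbb R^{d-k}$. For every $f\in\mathcal D^r$ and compact $K\subset U_f$, the class $\mathrm{INN}^L_{\mathcal H\text{-ACF}_k}$ $C^r$-approximates $f$ on $K$ for*
$$L=2d(6r+7)^{d-k}+2c(f,K).$$

The hypothesis holds for one-hidden-layer networks with a smooth non-polynomial activation [14, Theorem 4.1]. For $r=0$ it also holds for ReLU networks. In particular, the conjectured failure of sup-universality in [1, Section 5.3] does not occur.

### 3.3 Third main result: Optimality of the depth

Put
$$\Lambda(d,k,r)=\frac{d\binom{r+d}{d}-d-d^2}{2(d-k)\binom{r+k}{k}+d^2}\ \sim\ \frac{k!}{2(d-k)(d-1)!}\,r^{d-k}.$$

**Theorem 3 (Lower bound).** *There is a smooth diffeomorphism $f_*$, defined on a ball about $0\in\mathbb R^d$, with the following property for all $r\ge1$ and $k\in[d-1]$. Let $\mathcal G=\mathcal S_k$, or let $\mathcal G=\mathcal H\text{-ACF}_k$ for any set $\mathcal H$ of $C^r$ maps. If a sequence in $\mathrm{INN}^L_{\mathcal G}$ converges to $f_*$ in $W^{r,1}$ on some neighborhood of $0$, then $L\ge\Lambda(d,k,r)$.*

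Thus the exponent $d-k$ cannot be lowered in Theorem 1 or Theorem 2.

**Theorem 4 (Minimal depth).** *Let $\mathcal H$ be as in Theorem 2. Let $L^*$ be the least $L$ for which $\mathrm{INN}^L_{\mathcal H\text{-ACF}_k}$ is $C^r$-universal for $\mathcal D^r$.*

*(A) If $d\ge3$, then*
$$\Lambda(d,k,r)\le L^*\le 2d(6r+7)^{d-k}+2c_d,$$
*so $L^*=\Theta(r^{d-k})$.*

*(B) If $d=2$, no such $L$ exists, even for $r=0$. Hence the additive constant in Theorem 2 cannot be made uniform in the plane.*

**Implications.** For the single-coordinate couplings of [1] and $d\ge3$,
$$\big(\tfrac12-o(1)\big)r\ \le\ L^*\ \le\ 12dr+O(1).$$
Every finite number of derivatives can be approximated at a finite depth, but no finite depth suffices for all derivatives. The case $r=2$ gives, at one depth, uniform approximation of the map, its log-determinant, and the gradient of its log-determinant.

*Table 1: Approximation of diffeomorphisms by ACF networks.*

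| Source | Norm | Padding | Depth |
|---|---|---|---|
| Teshima et al. [1] | $L^p$ | none | no bound stated |
| Lyu et al. [5] | $C^r$ | one zero | depends on the target |
| Consequence of Hwang [6] | sup | none | grows with the accuracy |
| This paper, $d\ge3$ | $C^r$ | none | $\Theta(r^{d-k})$ for all targets and accuracies |
| This paper, $d=2$ | $C^r$ | none | $O(r)+2c(f,K)$ for all accuracies |

## 4 Proof outline

### 4.1 Proof outline for Theorem 1

The reductions are
$$\mathcal D^r\rightsquigarrow\text{nearly-Id}\rightsquigarrow\mathcal S_d\rightsquigarrow\mathcal S_{d-1}\rightsquigarrow\cdots\rightsquigarrow\mathcal S_k .$$
Following [1], we call $h:\mathbb R^d\to\mathbb R^d$ *nearly-Id* if $\sup\|Dh-I\|_{\rm op}<1$. The first step needs only $C^1$ accuracy, so its cost does not depend on $r$.

**Proposition 1.** *Let $f\in\mathcal D^1$, and let $K\subset U_f$ be compact. Then $f=g\circ h$ near $K$, where $g\in\mathrm{INN}^{c(f,K)}_{\mathcal S_1}$ and $h$ is nearly-Id, compactly supported, and as differentiable as $f$. If $d\ge3$, one can take $c(f,K)\le c_d$.*

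A smooth nearly-Id map factors into $d$ elements of $\mathcal S_d$ and permutations, as in [1]. The main step is the following.

**Proposition 2 (Removing one variable).** *For $m\in[d-1]$, we have $\mathcal S_{m+1}\subset\overline{\mathrm{INN}^{6r+7}_{\mathcal S_m}}$.*

To see the idea, consider $(x,y)\mapsto(x,u_x(y))$ on a bounded region. Extend $u_x(y)-y$ periodically in $y$ to obtain a map $U$. Let $U^\theta$ be the conjugate of $U$ by the shear $y\mapsto y+\theta(x/\delta)$, where $\theta$ rises by one period over a fixed interval. After this shear, the period containing the new $y$ determines $x$ up to $O(\delta)$. A function of $y$ alone can therefore store one Taylor coefficient of $x\mapsto u_x$ for every slice at once. So $O(r)$ layers approximate $U^\theta$ in $C^r$.

To recover $U$, choose two such functions $a,b$ so that at each point at least one is a multiple of the period. Then
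$$U=U^{a}\circ(U^{-1})^{a+b}\circ U^{b}\tag{1}$$
holds exactly, and each factor has the form just described. Details are in Appendix B.

### 4.2 Proof outline for Theorems 2–4

Theorem 2 follows from Theorem 1 and a version with parameters of the construction in [1, Appendix D.2].

**Proposition 3.** *For $k\in[d-1]$, we have $\mathcal S_k\subset\overline{\mathrm{INN}^2_{\mathrm{ACF}_k}}$.*

For Theorem 3, a layer has $O(r^k)$ free derivatives of order at most $r$ at a point, while a diffeomorphism has order $r^d$ of them. If the depth is too small, the derivatives of every network satisfy one polynomial equation, and this equation passes to limits. Theorem 4(B) holds because a planar layer turns the segment between two points by less than half a revolution.

## 5 Related work and discussions

### 5.1 Relation to previous universality theorems

The closest work is [1]. We take from it the factorization of nearly-Id maps, the idea of staggering slices, and the small-parameter construction behind Proposition 3. Ishikawa et al. [4] and Lyu et al. [5] extended its equivalence theorem to Sobolev and $C^r$ norms. With the padded coordinate used in [5], a conditioner reads all $d$ original variables, so the obstruction of Theorem 3 does not arise.

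Hwang [6] proved that leaky-ReLU networks of width $d$ approximate $C^2$-diffeomorphisms uniformly. Together with [1, Appendix D.2], this yields sup-universality of ACF networks at unbounded depth, so we do not claim that bare statement as new. Density at unbounded depth also has a classical holomorphic counterpart, the theorem of Andersén and Lempert [9] on overshears.

Koehler et al. [7] obtained constant depth for approximating distributions, and depth bounds for linear maps. Lui et al. [8] obtained $C^1$ approximation on the square at a target-dependent depth, using spline couplings with a growing number of bins. Neither result concerns the dependence of depth on $r$.

### 5.2 Relation to superposition problems

Storing local data in disjoint intervals of one variable goes back to Kolmogorov [10]. Li et al. [11] obtain Sobolev approximation by non-invertible networks of fixed size. In those settings local pieces can be added. Here identity (1) replaces addition.

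The count behind Theorem 3 is the classical one associated with Hilbert's thirteenth problem [12]; see [13] for its use with neural networks. Appendix E serves only to bound $c(f,K)$. It uses fragmentation and displacement in the manner of [17], and a bounded factorization of matrix paths in the spirit of [18].

### 5.3 Scope of the bounds

We count coupling layers. The size of the conditioners and the condition numbers of individual layers are not bounded as the error tends to zero. The bounds match in their order in $r$, but not in their dependence on $d$, and we have not optimized $c_d$.

## 6 Conclusion

Unpadded affine coupling networks approximate diffeomorphisms together with any finite number of derivatives, at a depth that does not depend on the accuracy. For $d\ge3$ the minimal depth is $\Theta(r^{d-k})$, so its exponent is the number of coordinates hidden from the conditioners. The leading constant remains open. For $k=d-1$, our bounds place the ratio $L^*/r$ asymptotically between $1/2$ and $12d$.

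## References

[1] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020. arXiv:2006.11469.

[2] L. Dinh, J. Sohl-Dickstein, S. Bengio. Density estimation using Real NVP. *ICLR*, 2017.

[3] D. P. Kingma, P. Dhariwal. Glow: Generative flow with invertible 1×1 convolutions. *NeurIPS*, 2018.

[4] I. Ishikawa, T. Teshima, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Universal approximation property of invertible neural networks. *JMLR* 24, 2023.

[5] J. Lyu, Z. Chen, C. Feng, W. Cun, S. Zhu, Y. Geng, Z. Xu, Y. Chen. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906, 2022.

[6] G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.

[7] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

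[8] L. M. Lui, Z. Xu, D. Zhang. Diffeomorphic neural maps with rational quadratic spline couplings. arXiv:2612.24616, 2026.

[9] E. Andersén, L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.* 110, 1992.

[10] A. N. Kolmogorov. On the representation of continuous functions of many variables by superpositions of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

[11] B. Li, H. Yang, S. Zhang. Sobolev approximation by fixed-size neural networks with arbitrary accuracy. arXiv:2606.16975, 2026.

[12] D. Hilbert. Mathematical problems. *Bull. Amer. Math. Soc.* 8, 1902.

[13] K. Filom, K. P. Kording, R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.

[14] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

[15] R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11, 1960.

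[16] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[17] D. Burago, S. Ivanov, L. Polterovich. Conjugation-invariant norms on groups of geometric origin. *Adv. Stud. Pure Math.* 52, 2008.

[18] L. N. Vaserstein. Reduction of a matrix depending on parameters to a diagonal form by addition operations. *Proc. Amer. Math. Soc.* 103, 1988.

# Appendices

## A Basic lemmas on approximation and composition

A *single-coordinate map* is a smooth diffeomorphism of Euclidean space that alters one coordinate and is increasing in it. On $\mathbb R^d$ these are the conjugates of $\mathcal S_d$ by permutations.

**Lemma 1.** *If $\mathcal G'\subset\overline{\mathrm{INN}^\ell_{\mathcal G}}$, then $\overline{\mathrm{INN}^L_{\mathcal G'}}\subset\overline{\mathrm{INN}^{\ell L}_{\mathcal G}}$. The same holds with the depth bounds removed.*

*Proof.* It suffices to show that composition is continuous for $C^r$ convergence on compact sets. Let $F_n\to F$ and $G_n\to G$ in this sense. For compact $K$, the sets $G_n(K)$ lie in one compact set. There the derivatives of $F$ up to order $r$ are uniformly continuous, and those of $F_n$ converge uniformly. The chain rule gives $F_n\circ G_n\to F\circ G$. ∎

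**Lemma 2.** *A single-coordinate map $\tau$ agrees on any compact set $K$ with a compactly supported one that alters the same coordinate.*

*Proof.* The maps $\tau_\lambda=(1-\lambda)\mathrm{Id}+\lambda\tau$, $0\le\lambda\le1$, are diffeomorphisms. They are generated by a time-dependent vector field parallel to that coordinate axis. Multiply the field by a cutoff equal to $1$ on $\bigcup_\lambda\tau_\lambda(K)$, and take the time-one map. ∎

**Lemma 3** (cf. [1, Proposition 3]). *A smooth nearly-Id map $h$ is a composition of $d$ single-coordinate maps.*

*Proof.* Put $H_i=(h_1,\dots,h_i,x_{i+1},\dots,x_d)$. Since $H_i-\mathrm{Id}$ is a contraction, $H_i$ is a diffeomorphism with positive Jacobian determinant. The map $H_i\circ H_{i-1}^{-1}$ alters only coordinate $i$, and it is increasing in that coordinate because its determinant is positive. These maps compose to $H_d=h$. ∎

**Lemma 4.** *Let $x=x_m$ with $m<d$, let $y=x_d$, and let $a$ be smooth. The shear $y\mapsto y+a(x)$ belongs to $\overline{\mathrm{INN}^1_{\mathcal S_1}}$.*

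*Proof.* On a given compact set we may assume that $a$ has compact support. For small $\delta>0$, the map $y\mapsto y+\delta a(y)$ lies in $\mathcal S_1$. Its conjugate by the linear map $y\mapsto x+\delta y$ is $y\mapsto y+a(x+\delta y)$. Let $\delta\to0$. ∎

## B Proof of Proposition 2: Removing one variable

Fix $\tau\in\mathcal S_{m+1}$ and a compact set $K$. Write $w=(x_1,\dots,x_{m-1})$, $x=x_m$ and $y=x_d$. The other coordinates play no role. The map $\tau$ acts by $y\mapsto u_x(y)=u(w,x,y)$, and we usually suppress the parameter $w$.

By Lemma 2 in $\mathbb R^{m+1}$ and a rescaling of $y$, we may assume that $K\subset\{|y|\le1\}$ and
$$u(w,x,y)=y\quad\text{outside } Z\times[-1,1]\tag{2}$$
for some compact $Z\subset\mathbb R^m$. The inverse of $\tau$ also satisfies (2).

Let $T_c(y)=y+c$. In this appendix a *shear* is a map $y\mapsto y+a(x)$ with $a$ smooth, and $\exp(X)$ is the time-one map of $\dot y=X(y)$.

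### B.1 A Taylor expansion by composition

**Lemma 5.** *There are smooth functions $X_1,\dots,X_r$ of $(w,x_0,y)$, supported in $Z\times[-1,1]$, and constants $M_j>\sup|X_j|$ with the following property. Put $A(\sigma)=\sum_{j=1}^rM_j\sigma^j$ and*
$$P(x_0,\sigma)=T_{-A(\sigma)}\circ\exp\big(\sigma^r(M_r+X_r)\big)\circ\cdots\circ\exp\big(\sigma(M_1+X_1)\big)\circ u_{x_0}.$$
*Then*
$$P(x_0,\sigma)(y)-u_{x_0+\sigma}(y)=\sigma^{r+1}E(w,x_0,\sigma,y),\tag{3}$$
*where $E$ is smooth, and $E$ and each of its derivatives are bounded on $\{|\sigma|\le1\}$.*

*Proof.* Put $v_\sigma=u_{x_0+\sigma}\circ u_{x_0}^{-1}$ and $Q_0=\mathrm{Id}$. Once $X_i$ and $M_i$ have been chosen for $i\le j$, put $A_j(\sigma)=\sum_{i\le j}M_i\sigma^i$ and
$$Q_j=T_{-A_j(\sigma)}\circ\exp\big(\sigma^j(M_j+X_j)\big)\circ\cdots\circ\exp\big(\sigma(M_1+X_1)\big).$$
We arrange inductively that $v_\sigma-Q_j=O(\sigma^{j+1})$. This holds for $j=0$.

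Given the statement for $j-1$, let $X_j$ be the coefficient of $\sigma^j$ in the Taylor expansion of $v_\sigma(y)-Q_{j-1}(y)$. It is smooth. At a point outside $Z\times[-1,1]$, both maps fix $y$ for small $\sigma$, so $X_j$ vanishes there. Choose $M_j>\sup|X_j|$. Then
$$Q_j=\Big[T_{-A_j(\sigma)}\circ\exp\big(\sigma^j(M_j+X_j)\big)\circ T_{A_{j-1}(\sigma)}\Big]\circ Q_{j-1}.$$
The bracket sends $y$ to $y+\sigma^jX_j(y)+O(\sigma^{j+1})$, and $Q_{j-1}(y)=y+O(\sigma)$. Hence $Q_j=Q_{j-1}+\sigma^jX_j+O(\sigma^{j+1})$, which completes the induction.

Since $P=Q_r\circ u_{x_0}$, Taylor's theorem gives (3) with $E$ smooth. For $|\sigma|\le1$ the left side of (3) vanishes outside a fixed compact set, which gives the bounds. ∎

Fix $\sigma_0\in(0,1]$ with $\sum_j2M_j\sigma_0^j\le\frac12$. For $|\sigma|\le\sigma_0$, the flows in $P$ move any point by at most $\frac12$ in total. Therefore $P(x_0,\sigma)(y)=y$ whenever $|y|\ge2$.

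### B.2 Treating all slices at once

Define the periodic extension $U$ of $\tau$ by
$$U_x(y+48n)=u_x(y)+48n\qquad(|y|\le24,\ n\in\mathbb Z).$$
Each $U_x$ commutes with $T_{48}$ and moves points by at most $2$. The inverse $U^{-1}$ is the periodic extension of $\tau^{-1}$.

A *staircase* is a smooth nondecreasing function $\theta$ such that $\theta(\xi+p)=\theta(\xi)+48$ for some $p>0$. For $\delta\in(0,1]$ put $\xi=x/\delta$, and let $U^\theta$ act by
$$y\mapsto T_{-\theta(\xi)}\circ U_{\delta\xi}\circ T_{\theta(\xi)}(y).$$
Because $\theta'$ is periodic, every derivative of $U^\theta-\mathrm{Id}$ in the variables $(w,\xi,y)$ is bounded uniformly in $\delta$.

**Lemma 6.** *For every staircase $\theta$ and all small $\delta$, there is a map $F_\delta$ with two properties.*

*(i) It is an alternating composition of $r+2$ shears and $r+1$ elements of $\mathcal S_m$.*

*(ii) In the variables $(w,\xi,y)$, the difference $F_\delta-U^\theta$ and its derivatives up to order $r$ are $O(\delta^{r+1})$, uniformly on $\{|y|<7\}$.*

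*Proof.* The compact intervals
$$I_n=\{\xi:|\theta(\xi)-48n|\le16\}=I_0+np$$
are pairwise disjoint. Choose a smooth $p$-periodic function $\zeta$ with $\zeta(\xi)=\xi$ near $I_0$. Put $x^{(n)}=np\delta$ and
$$\tilde X_j(w,y)=\sum_nX_j(w,x^{(n)},y-48n).$$
Define $\tilde u\in\mathcal S_m$ by $\tilde u(y+48n)=u_{x^{(n)}}(y)+48n$ for $|y|\le24$. Set
$$B(\sigma)=T_{-A(\sigma)}\circ\exp\big(\sigma^r(M_r+\tilde X_r)\big)\circ\cdots\circ\exp\big(\sigma(M_1+\tilde X_1)\big)\circ\tilde u,$$
and let $F_\delta$ act on $y$ by $T_{-\theta(\xi)}\circ B(\delta\zeta(\xi))\circ T_{\theta(\xi)}$.

(i) The summands of $\tilde X_j$ have disjoint supports, so $M_j+\tilde X_j$ lies between two positive constants. Hence
$$V_j(w,y)=\int_0^y\frac{d\eta}{M_j+\tilde X_j(w,\eta)}$$
defines an element of $\mathcal S_m$, and $\exp(c(M_j+\tilde X_j))=V_j^{-1}\circ T_c\circ V_j$ for all $c\in\mathbb R$. Substitute this into $F_\delta$. Every translation amount depends on $x$ alone, so every translation is a shear. For $r\ge1$, the maps between consecutive shears are
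$$V_r^{-1},\quad V_r\circ V_{r-1}^{-1},\quad\dots,\quad V_2\circ V_1^{-1},\quad V_1\circ\tilde u.$$
For $r=0$ there is only $\tilde u$. This proves (i).

(ii) Take $\delta$ so small that $\delta\sup|\zeta|\le\sigma_0$. For $|\sigma|\le\sigma_0$ and $|Y|\le24$, the trajectory starting at $Y+48n$ meets only the support of the $n$-th summand of each $\tilde X_j$. Therefore
$$B(\sigma)(Y+48n)=P(x^{(n)},\sigma)(Y)+48n.\tag{4}$$

Let $|y|<7$. If $\xi$ lies in a small neighborhood of $I_n$, then $Y=y+\theta(\xi)-48n$ satisfies $|Y|<24$, and $\delta\xi=x^{(n)}+\delta\zeta(\xi)$. By (3) and (4), the last component of $F_\delta-U^\theta$ equals
$$(\delta\zeta(\xi))^{r+1}\,E\big(w,x^{(n)},\delta\zeta(\xi),Y\big).$$
This function and its derivatives up to order $r$ in $(w,\xi,y)$ are $O(\delta^{r+1})$, uniformly in $n$.

If $\xi$ lies in the open complement of $\bigcup_nI_n$, then $y+\theta(\xi)$ has distance more than $9$ from $48\mathbb Z$. Both maps then fix the point. ∎

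### B.3 Combining three conjugates

Choose a staircase $a$ with $p=1$ that vanishes on $[0,\frac12]$, and put $b(\xi)=a(\xi+\frac12)$. Then $b$ is a staircase, and $a+b$ is a staircase with $p=\frac12$. At every $\xi$, at least one of $a(\xi)$ and $b(\xi)$ lies in $48\mathbb Z$.

Where $a(\xi)\in48\mathbb Z$, we have $U^a=U$ and $(U^{-1})^{a+b}=(U^b)^{-1}$. Where $b(\xi)\in48\mathbb Z$, we have $U^b=U$ and $(U^{-1})^{a+b}=(U^a)^{-1}$. This proves (1).

Apply Lemma 6 to the three factors of (1), and let $G_\delta$ be the composition of the approximants. Each factor moves points by at most $2$. So, for small $\delta$, a point with $|y|\le1$ has $|y|<6$ when it enters each approximant. By Lemma 6(ii), the uniform derivative bounds on the exact factors, and the chain rule, $G_\delta-U$ is $O(\delta^{r+1})$ on $\{|y|\le1\}$, together with its $(w,\xi,y)$-derivatives up to order $r$.

Since $\partial_x=\delta^{-1}\partial_\xi$ and $U=\tau$ near $K$, we obtain
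$$\|G_\delta-\tau\|_{r,K}=O(\delta).$$
After merging adjacent shears, $G_\delta$ consists of $3r+3$ elements of $\mathcal S_m$ and $3r+4$ shears. By Lemmas 1 and 4, it lies in $\overline{\mathrm{INN}^{6r+7}_{\mathcal S_m}}$. This proves Proposition 2. ∎

Iterating with Lemma 1 gives
$$\mathcal S_d\subset\overline{\mathrm{INN}^{(6r+7)^{d-k}}_{\mathcal S_k}}\qquad(k\in[d]).\tag{5}$$

## C Proofs of Theorems 1 and 2: Upper bounds

### C.1 From $\mathcal D^r$ to nearly-Id maps

Let $\mathrm{Diff}_c$ be the group of compactly supported smooth diffeomorphisms of $\mathbb R^d$. Let $\mathrm{Diff}_{c,0}$ consist of those joined to $\mathrm{Id}$ by a smooth isotopy supported in a compact set. We use the disc theorem ([15]; [16, Chapter 8, Theorem 3.1]).

**Fact 1.** *Every orientation-preserving smooth embedding of a closed ball $B\subset\mathbb R^d$ into $\mathbb R^d$ is the restriction of an element of $\mathrm{Diff}_{c,0}$.*

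**Lemma 7.** *On each compact $K\subset U_F$, a map $F\in\mathcal D^1$ is a $C^1$ limit of maps $W\circ\varphi$ with $W\in\mathrm{Aff}$ and $\varphi\in\mathrm{Diff}_{c,0}$.*

*Proof.* Take a $C^1$-diffeomorphism $e:\mathbb R^d\to U_F$ and a closed ball $B$ with $K\subset e(\operatorname{int}B)$. Approximate $e$ and $F\circ e$ in $C^1(B)$ by smooth maps $e_1$ and $e_2$. Sufficiently close approximants are embeddings with $K\subset e_1(\operatorname{int}B)$, and $e_2\circ e_1^{-1}$ is $C^1$-close to $F$ on $K$. By Fact 1, $e_i=W_i\varphi_i$ on $B$, where $W_i$ is the identity or a reflection and $\varphi_i\in\mathrm{Diff}_{c,0}$. Thus
$$e_2e_1^{-1}=(W_2W_1^{-1})\,(W_1\varphi_2\varphi_1^{-1}W_1^{-1})$$
near $K$, which has the required form. ∎

*Proof of Proposition 1.* Choose a smooth cutoff $\chi$ that equals $1$ near $K$ and has compact support $K'\subset U_f$. Apply Lemma 7 to $f^{-1}$ on $f(K')$.

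Subdividing an isotopy and using Lemma 3 writes each $\varphi\in\mathrm{Diff}_{c,0}$ as a composition of finitely many, say $n$, single-coordinate maps. If $d\ge3$, Proposition 4 in Appendix E gives such a representation near $f(K')$ with $n\le N_d$.

By (5) with $r=k=1$, we can therefore find $g_0\in\mathrm{INN}^{13^{d-1}n}_{\mathcal S_1}$ with $\|g_0\circ f-\mathrm{Id}\|_{1,K'}$ so small that
$$h=\mathrm{Id}+\chi\cdot(g_0\circ f-\mathrm{Id})$$
is nearly-Id. Put $g=g_0^{-1}$, which has the same depth because $\mathcal S_1$ is a group. Then $f=g\circ h$ near $K$. Set $c(f,K)=13^{d-1}n$ and $c_d=13^{d-1}N_d$. ∎

### C.2 Completing the proofs

*Proof of Theorem 1.* Write $f=g\circ h$ as in Proposition 1. Mollifying $h-\mathrm{Id}$ gives smooth nearly-Id maps that converge to $h$ in $C^r$. By Lemmas 1 and 3 and (5), $f$ agrees near $K$ with an element of
$$\overline{\mathrm{INN}_{\mathcal S_k}^{\,c(f,K)+d(6r+7)^{d-k}}}.$$
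Lemma 1 now gives (B) and the "if" part of (A). The "only if" part holds because $\mathcal S_k\subset\mathcal D^r$. ∎

*Proof of Proposition 3.* Write $w=(x_1,\dots,x_{k-1})$, $x=x_k$ and $y=x_d$. Let the target act by $y\mapsto v(w,y)$, with inverse $z\mapsto\bar v(w,z)$. For $\delta>0$, make the successive replacements
$$x\ \mapsto\ z=\delta x+v(w,y),\qquad y\ \mapsto\ z'=\frac{\bar v(w,z)-y}{\delta\,\partial_z\bar v(w,z)} .$$
Each is affine in the replaced coordinate, with coefficients depending on $k$ other coordinates. Each is therefore an element of $\mathrm{ACF}_k$, up to permutations and a change of sign. Moreover,
$$z'=x\,\frac{\int_0^1\partial_z\bar v\big(w,v(w,y)+\lambda\delta x\big)\,d\lambda}{\partial_z\bar v\big(w,v(w,y)+\delta x\big)} .$$
So $(z,z')$ is smooth in $(\delta,w,x,y)$ up to $\delta=0$, where it equals $(v(w,y),x)$. Exchange the two coordinates and let $\delta\to0$. ∎

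*Proof of Theorem 2.* The hypothesis on $\mathcal H$ gives $\mathrm{ACF}_k\subset\overline{\mathcal H\text{-ACF}_k}$. By Proposition 3 and Lemma 1, Theorem 1(B) applies with $\ell=2$. ∎

## D Proofs of Theorems 3 and 4: Lower bounds

*Proof of Theorem 3.* Choose real numbers $a_{i,\alpha}$, for $i\in[d]$ and $|\alpha|\ge1$, that are algebraically independent over $\mathbb Q$. By Borel's lemma there is a smooth map $f_*$ with $\partial^\alpha f_{*,i}(0)=a_{i,\alpha}$. Independence implies $\det Df_*(0)\ne0$, so $f_*$ is a diffeomorphism on a ball about $0$.

For a $C^r$ map $F$, put
$$J_xF=\big(\partial^\alpha F_i(x)\big)_{i\in[d],\,1\le|\alpha|\le r}\in\mathbb R^N,\qquad N=d\tbinom{r+d}{d}-d .$$
By the chain rule, $J_x(F\circ G)$ is a fixed integer polynomial in $J_{G(x)}F$ and $J_xG$.

For an affine map, at most $d^2$ entries of $J_x$ are nonzero. For $\Psi_{k,s,t}$, the entries with $i\le k$ are fixed constants $0$ or $1$. An entry with $i>k$ vanishes unless $\alpha=\beta$ or $\alpha=\beta+e_i$, where $\beta$ involves only the first $k$ variables. So a layer has at most $2(d-k)\binom{r+k}{k}$ free entries, in fixed positions. The same bound holds for $\mathcal S_k$. The identity has both forms, so shallower networks are covered by inserting identities.

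Hence there is one polynomial map $\Phi:\mathbb R^{N'}\to\mathbb R^N$ with integer coefficients, where
$$N'=2L(d-k)\tbinom{r+k}{k}+(L+1)d^2,$$
whose image contains $J_xg$ for all $g\in\mathrm{INN}^L_{\mathcal G}$ and all $x$.

Suppose $L<\Lambda(d,k,r)$, which means $N'<N$. The components of $\Phi$ are then algebraically dependent over $\mathbb Q$, so $q\circ\Phi=0$ for some nonzero rational polynomial $q$. If $g_n\to f_*$ in $W^{r,1}$ near $0$, a subsequence satisfies $J_xg_n\to J_xf_*$ almost everywhere there. Thus $q(J_xf_*)=0$ almost everywhere near $0$, and by continuity $q(J_0f_*)=0$. This contradicts algebraic independence. ∎

*Proof of Theorem 4.* Part (A) combines Theorems 2 and 3. The lower bound is trivial for $r=0$.

For (B), write a network of depth at most $L$ as $g=W\circ g_1\circ\cdots\circ g_L$, where $W$ is affine and each $g_i$ is an affine conjugate of an ACF or the identity. For $p\ne q$, the vector $g_i(q)-g_i(p)$ is never a nonpositive multiple of $q-p$. Indeed, an ACF preserves the first component of $q-p$, and it preserves the sign of the second component when the first is zero. The property is invariant under affine conjugation. The angle between the two vectors therefore has a continuous determination in $(-\pi,\pi)$.

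Follow the pair $(0,\lambda e_1)$ as $\lambda$ runs from $1$ to $2$, and measure the net turning of its difference vector. Initially this is zero. Each $g_i$ changes it by less than $2\pi$. The map $W$ sends half-turns to half-turns, so it increases the absolute value by at most $\pi$. Thus $g(\lambda e_1)-g(0)$ turns by at most $2\pi L+\pi$.

Let $f$ rotate each $x\in\mathbb R^2$ about the origin by the angle $2\pi(L+1)\|x\|^2$. This is a smooth diffeomorphism. The vector $f(\lambda e_1)-f(0)$ has length at least $1$ and turns by $6\pi(L+1)$. If $\|f-g\|<\frac12$ on the disc of radius $2$, the two vectors make an acute angle throughout, so their turnings differ by less than $\pi$. This is impossible. ∎

## E A uniform additive constant for $d\ge3$

This appendix supplies the bound $n\le N_d$ used in Proposition 1. Assume $d\ge3$ throughout.

Let $\Gamma_n$ be the set of compositions of at most $n$ compactly supported single-coordinate maps. It is closed under inversion. The letter $C$ denotes constants depending only on $d$. A map is *short on* a set if it agrees there with an element of $\Gamma_C$, and *short near* the set if it is short on a neighborhood.

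By Lemmas 2 and 3 and Gaussian elimination, the following maps are short on every compact set: single-coordinate maps, smooth nearly-Id maps, and orientation-preserving affine maps.

**Proposition 4.** *There is $N_d$ such that every $f\in\mathrm{Diff}_c$ agrees on any compact set with an element of $\Gamma_{N_d}$.*

A *comb* is a set $[-R,R]\times F$ with $R>0$ and $F\subset\mathbb R^{d-1}$ finite. We first reduce the proposition to combs and then prove it on combs.

### E.1 From a comb to its neighborhood

**Lemma 8.** *Let $3\le n\le d$. A smooth path $O:J\to SO(n)$ on a compact interval is a product of at most $C$ paths $\exp Z_i(z)$, where each $Z_i$ is smooth and skew-symmetric with $\|Z_i\|_{\rm op}\le\frac14$.*

*Proof.* Since $\exp Z=(\exp(Z/32))^{32}$, the bound $2\pi$ suffices. Constant rotations have logarithms of norm at most $\pi$. Also, a smooth path in a sphere of dimension at least two misses some point $-p$.

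If $n=3$, lift $O$ to a path $q$ of unit quaternions, and choose $p$ as above. Then $q(z)=e^{v(z)}p$, where $v$ is smooth and imaginary with $|v|<\pi$. Project this identity to $SO(3)$.

If $n>3$, choose $p$ for the path $O(z)e_n$. Then $O(z)e_n=\exp(Z(z))p$, where $\exp Z(z)$ is the shortest rotation between the two points. Here $Z$ is smooth and $\|Z\|_{\rm op}<\pi$. If $R$ is a rotation with $Re_n=p$, then $R^{-1}\exp(-Z)O$ is a path in $SO(n-1)$. Use induction. ∎

**Lemma 9.** *If $f\in\mathrm{Diff}_c$ is short on a comb $A$, then it is short near $A$.*

*Proof.* After composing with an element of $\Gamma_C$, we may assume that $f$ fixes $A$ pointwise. Write $x=(x_1,w)$. A map $x_1\mapsto x_1+t(w)$ makes the $x_1$-ranges of the segments disjoint and positive. A map $w\mapsto w-\omega(x_1)$ then moves the segments onto the $x_1$-axis. After conjugating, we may therefore assume that $A$ lies in the interior of a compact interval $J$ of the positive $x_1$-axis.

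Along $A$, the matrix $Df$ fixes $e_1$ and has positive determinant. Such matrices form a connected group, so we can extend $Df|_A$ to a smooth path in this group over $J$. By Gram–Schmidt, the path has the form
$$\begin{pmatrix}1&0\\0&O_0(z)\end{pmatrix}\begin{pmatrix}1&0\\0&N(z)\end{pmatrix}\begin{pmatrix}1&b(z)^\top\\0&I\end{pmatrix},$$
where $O_0\in SO(d-1)$ and $N$ is triangular with positive diagonal. We realize each factor as the Jacobian along $A$ of a short map that fixes $A$ pointwise.

For the third factor, extend $b$ with compact support and use $x_1\mapsto x_1+b(x_1)^\top\kappa(w)$, where $\kappa(w)=w$ near $0$ and $\sup\|\kappa\|$ is small. For the second, extend $N$ to $\mathbb R$ and use $w\mapsto N(x_1)w$. This is a composition of $d-1$ single-coordinate maps.

Call the first factor $O(z)$, and apply Lemma 8 in $SO(d)$. Extend each $Z_i$ with compact support in $(0,\infty)$ and norm at most $\frac13$. The maps
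$$\Phi_i(x)=\exp\big(Z_i(\|x\|^{1/n})\big)x$$
preserve $\|x\|$ and satisfy $\|D\Phi_i-I\|_{\rm op}\le\frac13+O(1/n)$. They are nearly-Id for large $n$. Their composition equals $O(\|x\|^{1/n})x$ wherever $\|x\|^{1/n}\in J$. Since $O(z)e_1=e_1$, it fixes $z^ne_1$ and has Jacobian $O(z)$ there. Conjugate it by a single-coordinate map equal to $(x_1^n,w)$ for $x_1\in J$. The Jacobian of that map commutes with $O(z)$, so the conjugate realizes the first factor.

Let $G\in\Gamma_C$ agree near $A$ with the composition of the three maps. Then $G^{-1}f-\mathrm{Id}$ and its derivative vanish on $A$. On the $\varepsilon$-neighborhood of $A$ they are $O(\varepsilon^2)$ and $O(\varepsilon)$, respectively. A cutoff with gradient $O(1/\varepsilon)$ shows that $G^{-1}f$ agrees near $A$ with a nearly-Id map. ∎

### E.2 From combs to compact sets

Here $\exp X$ denotes the time-one map of a vector field $X$.

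**Lemma 10.** *For $f\in\mathrm{Diff}_c$ there is $\delta>0$ with the following property. Let $X$ be a smooth compactly supported vector field parallel to $e_i$ that vanishes near the hyperplanes $\{x_i\in c+\delta\mathbb Z\}$, for some $i$ and $c$. Then $f\circ\exp X\circ f^{-1}\in\Gamma_C$.*

*Proof.* For $\nu\in\mathbb Z^d$, put $B_\nu=\eta\nu+[-0.9\eta,0.9\eta]^d$. Take $\eta$ so small that, on every $B_\nu$, the map $f^{-1}$ is its affine Taylor approximation at the center composed with a nearly-Id map. This is possible by the cutoff argument just used, uniformly in $\nu$. Then $f^{-1}=g_\nu$ on $B_\nu$ for some $g_\nu\in\Gamma_C$.

Put $\delta=\eta/(10\operatorname{Lip}f)$. Choose a smooth partition of unity $\rho_\nu$ supported in the cubes $\eta\nu+[-0.7\eta,0.7\eta]^d$. Let $\pi(x)$ be obtained by moving $x_i$ to the midpoint of its slab between consecutive hyperplanes, and set
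$$X_\nu=\rho_\nu(f(\pi(x)))\,X.$$
These fields are smooth because $X$ vanishes near the jumps of $\pi$. Only finitely many are nonzero, and they sum to $X$. The multipliers are constant along the orbits of $X$, so the single-coordinate maps $\tau_\nu=\exp X_\nu$ commute and compose to $\exp X$. By the choice of $\delta$, $\tau_\nu$ is supported in $f^{-1}(B_\nu)$.

It suffices to treat the finitely many relevant $\nu$ in one of the $2^d$ classes modulo $2\mathbb Z^d$. Their cubes are disjoint, and their projections to each axis are equal or disjoint. So for every $\lambda>0$, a coordinatewise stretch $\Sigma\in\Gamma_d$ translates each $B_\nu$ by $\lambda\nu$.

Insert identity factors so that all $g_\nu$ alter the coordinates in the same cyclic order. Conjugate $\tau_\nu$ and the factors of $g_\nu$ by the translation by $\lambda\nu$. For large $\lambda$, the maps belonging to different $\nu$ are supported in disjoint balls, which we may take to contain the respective cubes $B_\nu+\lambda\nu$. Corresponding factors can then be merged. The translated $g_\nu$ merge into one $g^*\in\Gamma_C$, and the translated $\tau_\nu$ merge into one $\tau^*\in\Gamma_1$.

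The map $G=g^*\Sigma$ equals $f^{-1}+\lambda\nu$ on $B_\nu$, and $\tau^*$ is supported in $\bigcup_\nu G(B_\nu)$. Therefore
$$\prod_\nu f\tau_\nu f^{-1}=G^{-1}\tau^*G\in\Gamma_C.\qquad∎$$

**Lemma 11.** *If $f\in\mathrm{Diff}_c$ is short on every comb, then it is short on every compact set $K$.*

*Proof.* Choose a compactly supported smooth field $Y$ parallel to $e_1$ such that $\varphi=\exp Y$ moves $K$ off the support of $f$. Then
$$f=(f\varphi^{-1}f^{-1})\circ\varphi\quad\text{on }K.$$
So it suffices to show that $f\varphi f^{-1}\in\Gamma_C$.

Take $\delta$ from Lemma 10, and write $x=(x_1,w)$. A partition of unity in $w$ splits $Y$ into commuting fields $Y_c$, indexed by $c=(c_2,\dots,c_d)\in\{0,\delta/2\}^{d-1}$. We choose it so that every point of $\operatorname{supp}Y_c$ has
$$w=w_0+\omega,\qquad w_0\in c+\delta\mathbb Z^{d-1},\quad\|\omega\|_\infty\le\delta/3 .$$
It suffices to treat each $\varphi_c=\exp Y_c$.

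Let $\beta$ be smooth and $\delta$-periodic, with $\beta(z)=z$ for $|z|\le\delta/3$ and $\beta=0$ near $\delta/2$. Let $\kappa$ be a cutoff equal to $1$ on the $d\delta$-neighborhood of $\operatorname{supp}Y$. For $t>0$, put
$$S=\prod_{i=2}^d\exp\big(-t\,\kappa(x)\,\beta(x_i-c_i)\,e_i\big).$$
By Lemma 10, $fSf^{-1}\in\Gamma_C$ for every $t$.

On $\operatorname{supp}Y_c$, the map $S$ sends $(x_1,w_0+\omega)$ to $(x_1,w_0+e^{-t}\omega)$. Hence $\psi=S\varphi_cS^{-1}$ alters only $x_1$. As $t\to\infty$, its support lies in arbitrarily small neighborhoods of a fixed comb. By Lemma 9, for large $t$ we have $f=G$ on $\operatorname{supp}\psi$ for some $G\in\Gamma_C$. Then $f\psi f^{-1}=G\psi G^{-1}$ everywhere, and
$$f\varphi_cf^{-1}=(fSf^{-1})^{-1}\,(G\psi G^{-1})\,(fSf^{-1})\in\Gamma_C.\qquad∎$$

### E.3 Proof of Proposition 4

By Lemma 11, it suffices to show that every $f\in\mathrm{Diff}_c$ is short on every comb $A$. Write $x=(x',x_d)$.

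Choose $\lambda(x')=x_1+t(x_2,\dots,x_{d-1})$ injective on the projection of $A$ to $\mathbb R^{d-1}$. For small $\varepsilon>0$, the function $x_d+\varepsilon\lambda(x')$ embeds $A$ in $\mathbb R$. Replace $x_d$ by this function, and then add to $x'$ a suitable smooth function of the new last coordinate. This gives $G\in\Gamma_C$ with
$$G(x)=\big(f(x)',\ x_d+\varepsilon\lambda(x')\big)\qquad(x\in A).\tag{6}$$

*Case 1: $f$ preserves the last coordinate.* Choose a smooth compactly supported $\mu$ with $\mu(f(x))=\lambda(x')$ on $A$. For small $\varepsilon$, the map $E=\mathrm{Id}+\varepsilon\mu e_d$ lies in $\Gamma_1$, and $f=E^{-1}G$ on $A$. By Lemma 11, every element of $\mathrm{Diff}_c$ that preserves the last coordinate is short on every compact set.

*Case 2: the map $x\mapsto f(x)'$ embeds $A$ in $\mathbb R^{d-1}$.* Adding a smooth function of the first $d-1$ coordinates to the last one turns (6) into $f|_A$. So $f$ is short on $A$.

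*Case 3: general $f$.* We use general position for curves (see [16, Chapters 2 and 3]). A smooth map from a finite union of compact intervals to $\mathbb R^n$ can be perturbed, arbitrarily little in $C^\infty$, to an embedding if $n\ge3$. If $n=2$, it can be perturbed to an immersion whose only multiple points are finitely many transverse double points away from the endpoints.

A small perturbation of the embedded curves $f|_A$ is induced by a compactly supported nearly-Id map. So we may assume that their projection to $\mathbb R^{d-1}$ is in general position. For $d\ge4$ this is Case 2.

Let $d=3$. Parametrize $f(A)$ as $(\gamma,z):I\to\mathbb R^2\times\mathbb R$, where $I\subset\mathbb R$ is a finite union of disjoint compact intervals. Label the double points by $\gamma(t_j)=\gamma(s_j)$, with $t_j<s_j$ and $s_1<\dots<s_N$. We first arrange that
$$|z(t_j)|>|z(s)|\qquad\text{for all } j \text{ and all } s\in I \text{ with } s\ge s_j.\tag{7}$$
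For $j=N,\dots,1$, push the point with parameter $t_j$ far along the vertical ray that leads away from the point with parameter $s_j$. Support the push in a neighborhood of the ray so thin that it moves only curve points with parameters close to $t_j$. This achieves (7) for $j$ and preserves it for larger indices. All the pushes together form one element of $\Gamma_1$.

Next we remove the last double point. Let $b$ be the right endpoint of the component of $I$ containing $s_N$. The arc $\gamma([s_N,b])$ is embedded and meets the rest of the projection only at $\gamma(t_N)$. It therefore has a neighborhood $V\cong(-1,2)\times(-1,1)$ in which the projection consists of two strands,
$$\gamma(J')=(-1,1]\times\{0\},\qquad\gamma(J'')=\{0\}\times(-1,1).$$
Here $J'$ is a slight enlargement of $[s_N,b]$, and $J''$ is a small interval about $t_N$. By (7), for thin $V$ the sets $z(J')$ and $z(J'')$ have disjoint closures.

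Choose a smooth compactly supported $\rho$ equal to $0$ on $z(J')$ and to $1$ on $z(J'')$. Choose a field $X$, compactly supported in $V$ and parallel to its first axis, with $\exp X(0,0)=(\frac32,0)$. The map
$$(p,z)\mapsto\big(\exp(\rho(z)X)(p),\ z\big)$$
slides the second strand past the free end of the first and fixes the rest of the curve. It removes this double point and creates none. It preserves heights, so (7) persists and the step can be repeated.

After $N$ steps we are in Case 2. The $N$ sliding maps compose to a single element of $\mathrm{Diff}_c$ that preserves the last coordinate. By Case 1, its inverse is short on every compact set, whatever the value of $N$. Hence $f$ is short on $A$. ∎
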